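# Asymptotically Minimax Channel Estimation via Subarray Hankel Thresholding for Hybrid MIMO Systems With Off-Grid Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study open-loop estimation of a millimeter-wave (mm-wave) channel with at most $L$ paths between uniform linear arrays of $N_T$ and $N_R$ antennas. Each of $M_T$ transmit beams is measured through each of $M_R$ receive beams, at pilot power $P$, in white Gaussian noise of variance $\sigma^2$. Both $L$ and $\sigma^2$ are known. The sum-of-squared-errors (SSE) bound of Lee, Gil, and Lee for orthogonal matching pursuit (OMP) requires full training, low coherence, and a minimum path gain, and it contains a quantization floor. We remove these four limitations with a different polynomial-time estimator and with pilots that devote a vanishing fraction of the beams to the array edges. Suppose that $N_TN_R/L\to\infty$ and that, at each array of $N$ antennas, the number of beams grows faster than $L\log^2(e+N/L)$. Then the worst-case mean SSE over all angles and gains is

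$$(1+o(1))\,\frac{\sigma^2}{P}\,\frac{N_TN_R}{M_TM_R}\,L\log\frac{N_TN_R}{L}.$$

No angular separation is assumed. A matching lower bound shows that no estimator and no other choice of the same numbers of beams gives a smaller leading constant.

***Index Terms*—** Channel estimation, Hankel matrix, hybrid beamforming, millimeter wave communication, minimax risk, pilot design.

## I. Introduction

Hybrid multiple-input multiple-output (MIMO) transceivers drive large mm-wave arrays with few radio-frequency (RF) chains. They observe the channel only through beams, so measuring every channel entry is expensive. However, the channel is determined by the gains and the angles of departure and arrival of a few paths. It is natural to ask how accurately it can be estimated with a given number of beams.

Lee, Gil, and Lee [1] quantize each angle to $G\ge\max\{N_T,N_R\}$ values and apply OMP. Their Theorem 1 assumes full unitary training and known $L$. It also needs a dictionary coherence below $1/(2L-1)$, and a weakest path that dominates both the noise and the quantization error. The resulting high-probability bound on the SSE is no smaller than

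$$(1+\beta)\frac{\sigma^2}{P}L\log G^2+(L+1)E_{\rm UB},\tag{1}$$

where $\beta>0$ sets the confidence level. The quantization term $E_{\rm UB}$ is quadratic in the path gains and does not decrease with $P$. The coherence condition prevents its removal by a finer grid. Later guarantees for OMP and its sliding variant allow fine or continuous grids, but require separated or weakly correlated paths [2], [3].

Gridless methods avoid quantization. Atomic norm minimization has been applied to mm-wave channels [4]. For one fully observed array of $N$ antennas with unit noise, it has SSE $O(L\log N)$ under a separation condition [5]. Without separation, Ostrovskii [6] obtains $O(L\log(eN)\log^2(eL)\log(eN/L))$ with a tractable filtering estimator. Low-rank Hankel methods also dispense with separation, and recover one-dimensional signals from few weighted Gaussian measurements [7], [8]. These results do not identify the leading constant of the optimal error.

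More is known for vectors that are sparse in a fixed basis. The exact minimax constant was found in [9] for direct observations and in [10] for Gaussian designs, and [11] gives an order-wise lower bound for arbitrary designs. For on-grid channels with two-sided beam training, the number of measurements needed is of order $L^2\log(N_T/L)\log(N_R/L)$ [12].

In this paper, we show that continuous and arbitrarily close angles cost nothing in the leading term, even with far fewer beams than antennas. The model is that of Section II, with white noise and known $L$ and $\sigma^2$. The contributions are as follows:

- We give an iterative estimator and a nonasymptotic SSE bound valid for every $L$-path channel (Theorem 1). The training must satisfy two conditions, neither of which involves the channel.
- We construct such training with $O_\epsilon(L\log^2(e+N/L))$ beams per array, where $\epsilon$ is the accuracy sought in the leading constant. Alternatively, $O(\epsilon N)$ edge beams can be added to any unitary training (Theorem 2).
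- We prove a lower bound for all beams and estimators. The two bounds have the same leading constant in the regime stated in the abstract (Corollary 2). We know of no earlier result of this precision for continuous angles.

The improvement comes from changing the estimator and the pilots. We make no new claim about OMP itself.

Several ingredients are borrowed. Two-level Hankel matrices are from [13], and iterated Hankel truncation is from [14], [15]. The firm threshold is due to [16]. Windows that shrink toward the boundary are used in [6], where they cost a logarithmic factor. Lemma 3 is a two-sided relative of the lifted restricted isometry property of [8], proved by Maurey's sampling argument as in [17]. Sharp norm asymptotics for random rectangular Toeplitz matrices appear in [18]. Our additions are a beam allocation that makes the total boundary error negligible, and a thresholding analysis that preserves the leading constant under compression.

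Section II describes the model, and Section III the estimator. Section IV derives the lower and upper bounds. Section V constructs the pilots, and Section VI concludes.

*Notations:* $C,C_0,C_1$ are absolute constants, and $C$ may change between occurrences. Logarithms are natural. Inner products are conjugate-linear in the first argument. $\mathcal A^*$ is the adjoint of an operator $\mathcal A$, and $1_R$ is the indicator of a set $R$. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, padded with zeros, and

$$\|X\|_{(m)}=\Big(\sum_{l\le m}s_l(X)^2\Big)^{1/2}=\max_{\operatorname{rank}G\le m,\ \|G\|_F\le1}|\langle G,X\rangle|.$$

Put $n=N_TN_R$. We regard an $N_R\times N_T$ matrix as a function on $\Gamma=\mathbb Z_{N_R}\times\mathbb Z_{N_T}$. The orthonormal Fourier basis is

$$f_\omega(a)=n^{-1/2}e^{2\pi\mathrm i(\omega_1a_1/N_R+\omega_2a_2/N_T)},\qquad\omega\in\Gamma.$$

With $\hat x(\omega)=\langle f_\omega,x\rangle$, cyclic convolution satisfies $\widehat{u*v}=\sqrt n\,\hat u\hat v$.

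## II. System Model

### A. Signal Model

The transmit and receive beams are the unit-norm columns of $F\in\mathbb C^{N_T\times M_T}$ and $W\in\mathbb C^{N_R\times M_R}$. The receiver observes

$$Y=\sqrt P\,W^HHF+\Xi,\tag{2}$$

where $\Xi$ has independent $\mathcal{CN}(0,\sigma^2)$ entries. This is the model of [1] under the white-noise assumption of its Lemma 2. The assumption holds when simultaneously formed receive beams are orthogonal, and in particular when they are applied one at a time. As in [1], overhead is counted by the number $M_TM_R$ of measurements. The effective noise level is

$$\nu=\frac{\sigma^2}{P}\frac{N_TN_R}{M_TM_R},$$

which equals $\sigma^2/P$ under full training.

### B. Channel Model

Both arrays are uniform and linear, with half-wavelength spacing. For $1\le L\le n$, let $\mathcal C_L$ be the set of matrices

$$H(a_1,a_2)=\sum_{l=1}^Lh_l\,e^{-\mathrm i\pi a_1\cos\theta_l^r}\,e^{\mathrm i\pi a_2\cos\theta_l^t},\tag{3}$$

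where $1\le a_1\le N_R$ and $1\le a_2\le N_T$. The complex gains $h_l$ and the angles are deterministic and unrestricted. The SSE of an estimate $\widetilde H$ is $\|\widetilde H-H\|_F^2$. For given $M_T$ and $M_R$, the minimax risk is

$$\mathcal R^\star=\inf_{W,F}\ \inf_{\widetilde H}\ \sup_{H\in\mathcal C_L}\mathbb E\|\widetilde H-H\|_F^2 .$$

## III. Proposed Channel Estimation

Fix $0<\epsilon\le1/100$ and set

$$\delta=\frac{\epsilon}{480},\quad r=4\epsilon^{-6},\quad D=16\epsilon^{-9},\quad k=\lceil DL\rceil,\quad\Lambda=\log\frac nL+16\epsilon^{-10}.$$

### A. Subarray Formulation

A Hankel matrix gives little weight to antennas near the ends of an array, so we treat those antennas separately. For an array with $N$ antennas, let $2^J$ be the largest power of two not exceeding $\max\{1,\epsilon^3N\}$. Partition $\{1,\dots,N\}$ into *segments* $K$, each with a window length $p$:

- The central segment is $\{2^J,\dots,N+1-2^J\}$, with $p=2^J$.
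- For $0\le j<J$, the edge segments of level $j$ are $\{2^j,\dots,2^{j+1}-1\}$ and its mirror image, with $p=\lceil2^{j-1}\rceil$.

The *subarray* $S$ of a segment is obtained by adding $p-1$ antennas on each side. The central subarray is the whole array.

A *block* $b$ is a pair consisting of a receive segment $(K,p,S)$ and a transmit segment $(K',p',S')$. Write

$$K_b=K\times K',\quad S_b=S\times S',\quad p_b=pp',\quad\Pi_b=\{0,\dots,p-1\}\times\{0,\dots,p'-1\}.$$

The Hankel matrix of $x$ on block $b$ has entries

$$[\mathcal H_bx]_{i,c}=p_b^{-1/2}x(i+c),\qquad i\in\Pi_b,\quad c+\Pi_b\subseteq S_b.$$

There is no wrap-around in this definition.

***Lemma 1:*** *(i) $|S_b|\le rp_b$, and each $K_b$ meets at most 16 of the sets $S_{b'}$. (ii) $\mathcal H_b$ is a contraction, and $x=\sum_b1_{K_b}\mathcal H_b^*\mathcal H_bx$ for every $x$. (iii) If $H\in\mathcal C_L$, then $X_b:=\mathcal H_bH$ has rank at most $L$.*

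*Proof:* In one array, the central segment has $|S|/p\le2\epsilon^{-3}$. A left edge subarray of level $j$ has $|S|\le2^{j+1}\le4p$ and lies in $(2^{j-1},2^{j+2})$. It therefore meets only its own segment and the adjacent ones, and the same holds on the right. Each segment thus meets at most four subarrays, and taking products gives (i).

An entry of $x$ occurs at most $p_b$ times in $\mathcal H_bx$, and exactly $p_b$ times if it lies in $K_b$. This gives (ii). Each path in (3), evaluated at $i+c$, is a function of $i$ times a function of $c$. This gives (iii). □

At an array with $N$ antennas and $M$ beams, we assign $m_S\ge1$ beams to each subarray $S$, with $\sum_Sm_S=M$. These beams vanish outside $S$. Restrict them to $S$, arrange them as rows (conjugated at the receiver), and multiply by $\sqrt{|S|/m_S}$. Call the resulting matrix $A_S$. The training is *$\epsilon$-admissible* if both arrays satisfy the following conditions.

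**(T1)** $\sum_S\sqrt{|S|/m_S}\le(1+21\epsilon)\sqrt{N/M}$.

**(T2)** Let $S$ be any subarray, $K$ any segment, and $\Omega\subseteq\mathbb Z_N$ any set with $|\Omega|\le2k$. Then

$$\big|\|A_Sx\|_2^2-\|x\|_2^2\big|\le\tfrac\delta3\|x\|_2^2$$

for all $x$ in the span of $\{1_Se_\omega,\,1_{S\cap K}e_\omega:\omega\in\Omega\}$, where $e_\omega(a)=e^{2\pi\mathrm i\omega a/N}$.

Admissible training is constructed in Section V. After rescaling, the submatrix of $Y$ belonging to block $b$ is

$$Y_b=\Phi_bH+\Xi_b,\qquad\Phi_bx=A_S\,x|_{S_b}\,A_{S'}^T .$$

The noises $\Xi_b$ are independent and white, with entry variances $\nu_b=\sigma^2|S||S'|/(Pm_Sm_{S'})$. By (T1),

$$\sum_b\sqrt{\nu_b}\le(1+21\epsilon)^2\sqrt\nu.\tag{4}$$

### B. Channel Estimation via Hankel Thresholding

Let $\phi_\lambda(s)=2(s-\lambda)_+-(s-2\lambda)_+$. This function vanishes for $s\le\lambda$, equals $s$ for $s\ge2\lambda$, and satisfies $0\le s-\phi_\lambda(s)\le\lambda$ for all $s\ge0$. Given any singular value decomposition (SVD) $Z=\sum_ls_lu_lv_l^H$, define

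$$\mathcal T_\lambda(Z)=\sum_{l\le L}\phi_\lambda(s_l)u_lv_l^H .$$

**Algorithm 1: Subarray Hankel Thresholding**

1. Set $H^0=0$, $X_b^0=0$, and $\lambda_b=\sqrt{(1+7\epsilon)\nu_b\Lambda}$.
2. For $t=0,1,\dots$, compute
$$X_b^{t+1}=\mathcal T_{\lambda_b}\Big(\mathcal H_b\big[H^t+\Phi_b^*(Y_b-\Phi_bH^t)\big]\Big),\qquad H^{t+1}=\sum_b1_{K_b}\mathcal H_b^*X_b^{t+1}.$$
3. Return $\widetilde H=H^{t_*}$, where $t_*=1+\lceil\log_2(1+s_*/\sqrt\nu)\rceil$ and $s_*=\sum_b\|X_b^1\|_F$.

An iteration consists of multiplications by the pilot matrices and $O(\log^2(2n))$ SVDs, each with at most $n$ rows and columns. The number of iterations is logarithmic in the observed signal-to-noise ratio (SNR).

## IV. Analysis of the Sum of Squared Errors

### A. Lower-Bound Analysis

The lower bound holds for arbitrary beams. It uses a standard prior with one spike per group (cf. [10]) and a change of measure.

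***Lemma 2:*** *Let $W$ and $F$ have unit-norm columns, and suppose that $q=\lfloor\epsilon n/(2L)\rfloor\ge2$. Every estimator satisfies*

$$\sup_{H\in\mathcal C_L}\mathbb E\|\widetilde H-H\|_F^2\ge\frac{1-\epsilon}{1+\epsilon}\big(1-2q^{-\epsilon^2/16}\big)\,\nu L\log q.\tag{5}$$

*Regardless of $q$, the supremum is infinite if $M_R<\min\{2L,N_R\}$ or $M_T<\min\{2L,N_T\}$.*

*Proof:* Let $\Psi x=(\sqrt P/\sigma)W^HxF$, so that $Y/\sigma$ is $\Psi H$ in unit noise. Each $f_\omega$ is a one-path channel, and $\sum_\omega\|\Psi f_\omega\|_F^2=n/\nu$. By Markov's inequality, at least $\epsilon n/2$ frequencies satisfy $\|\Psi f_\omega\|_F^2\le(1+\epsilon)/\nu$. From these, form $L$ disjoint groups of size $q$. Draw $\omega_l$ uniformly and independently from group $l$, and set

$$H=\alpha\sum_lf_{\omega_l},\qquad\alpha^2=\frac{1-\epsilon}{1+\epsilon}\nu\log q .$$

The groups span orthogonal subspaces, so it suffices to bound the Bayes error in each one.

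Fix a group, reveal the other spikes, and subtract their contributions. There remain $q$ equally likely Gaussian densities $p_1,\dots,p_q$, whose means satisfy $\|\mu_j\|_F^2\le(1-\epsilon)\log q$. If $\pi_j$ are the posterior probabilities, the posterior variance of the spike is

$$\alpha^2\Big(1-\sum_j\pi_j^2\Big)\ge\alpha^2\big(1-\max_j\pi_j\big).$$

Let $p_0$ be the noise density and $T=q^{1-\epsilon/2}$. Then

$$\mathbb E\max_j\pi_j=\frac1q\int\max_jp_j\le\frac Tq+\frac1q\sum_j\Pr\nolimits_j\{p_j>Tp_0\}.$$

Under $p_j$, the variable $\log(p_j/p_0)$ is normal with mean $\|\mu_j\|_F^2$ and variance $2\|\mu_j\|_F^2$. The level $\log T$ exceeds this mean by at least $(\epsilon/2)\log q$, so each probability is at most $q^{-\epsilon^2/16}$. The same bound holds for $T/q$. Summing over the groups proves (5).

If $M_R<\min\{2L,N_R\}$, then $W^H$ annihilates a nonzero combination of at most $2L$ receive Fourier vectors. Split this combination into two parts and attach a common departure angle. This produces two distinct channels in $\mathcal C_L$ with the same distribution of $Y$, and scaling makes their distance arbitrarily large. The transmit side is symmetric. □

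### B. Upper-Bound Analysis

Throughout this subsection the training is $\epsilon$-admissible. We control in turn the effects of compression, thresholding, and noise.

For $x$ supported on a rectangle $R$, define

$$[x]_R=\max\Big\{\|x\|_F,\ \sqrt{\tfrac{|R|}{nk}}\,\min_c\|c\|_1\Big\},$$

where the minimum is over all representations $x=1_R\sum_\omega c_\omega f_\omega$.

***Lemma 3:*** *Let $b$ and $b'$ be blocks, possibly equal.*

*(i) If $x$ and $x'$ are supported on $R,R'\in\{S_b,\,S_b\cap K_{b'}\}$, respectively, then*

$$|\langle\Phi_bx,\Phi_bx'\rangle-\langle x,x'\rangle|\le2\delta\,[x]_R\,[x']_{R'}.\tag{6}$$

*(ii) If $\operatorname{rank}G\le2L$ and $R\subseteq S_{b'}$, then $[1_R\mathcal H_{b'}^*G]_R\le\|G\|_F$.*

*Proof:* For (i), assume $x,x'\ne0$ and take a minimizing $c$ for $x$. Draw $k$ frequencies independently with probabilities $|c_\omega|/\|c\|_1$. Let $\tilde x$ be the average of the corresponding terms $\|c\|_1(c_\omega/|c_\omega|)1_Rf_\omega$. Then

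$$\mathbb E\tilde x=x,\qquad\mathbb E\|\tilde x\|_F^2\le\|x\|_F^2+\frac{|R|\,\|c\|_1^2}{nk}\le2[x]_R^2 .$$

Construct $\tilde x'$ independently in the same way.

Together, $\tilde x$ and $\tilde x'$ use at most $2k$ frequencies in each coordinate. They therefore lie in the tensor product of two subspaces of the form in (T2). On that product, the form $\|\Phi_b\cdot\|_F^2$ has eigenvalues between $(1-\delta/3)^2$ and $(1+\delta/3)^2$. Hence the left side of (6), evaluated at $(\tilde x,\tilde x')$, is at most $\delta\|\tilde x\|_F\|\tilde x'\|_F$. Taking expectations gives (6).

For (ii), let $u,v$ be unit vectors. Then $\mathcal H_{b'}^*(uv^T)=p_{b'}^{-1/2}u*v$. By the Cauchy–Schwarz inequality, its Fourier coefficients have $\ell_1$ norm at most $\sqrt{n/p_{b'}}$. Expanding $G$ in its SVD, we see that the Fourier coefficients of $\mathcal H_{b'}^*G$ have $\ell_1$ norm at most $\sqrt{2Ln/p_{b'}}\,\|G\|_F$. The claim follows from $2L|R|/p_{b'}\le2Lr\le k$ and Lemma 1(ii). □

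Next, fix a matrix $X$ of rank at most $L$. Let the columns of $U$ and $V$ be its left and right singular vectors with nonzero singular values. Define

$$\mathcal P^\perp Z=(I-UU^H)Z(I-VV^H),\qquad\mathcal PZ=Z-\mathcal P^\perp Z,$$

$$\zeta_\lambda(Z)^2=\sum_{l\le L}(s_l(Z)-\lambda)_+^2,\qquad\rho(Z)=3\|\mathcal PZ\|_F+12\zeta_\lambda(Z),$$

$$B_\lambda(X)^2=\sum_{l\le L}\big(s_l(X)-\phi_\lambda(s_l(X))\big)^2\le L\lambda^2 .$$

The next lemma needs no singular value gap, and the bias $B_\lambda$ enters with coefficient one.

***Lemma 4:*** *For all $Z$ and $Z'$,*

$$\|\mathcal T_\lambda(X+Z)-X\|_F\le B_\lambda(X)+\rho(Z),\tag{7}$$

$$|\rho(Z)-\rho(Z')|\le15\|Z-Z'\|_{(2L)}.\tag{8}$$

*Proof:* Let $\mathcal S_\mu$ replace every singular value $s$ by $(s-\mu)_+$. It is the proximal map of $\mu$ times the nuclear norm [19], so it is nonexpansive in Frobenius norm. Let $\mathcal S_{\lambda,L}$ keep only the first $L$ terms of $\mathcal S_\lambda$.

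Put $\zeta=\zeta_\lambda(Z)$ and $\mu=\max\{\lambda,s_{L+1}(Z)\}$, so that $\sqrt L(\mu-\lambda)\le\zeta$. Write $Z=Z_1+Z_2$ with $Z_2=\mathcal S_\mu(Z)$. Then $s_1(Z_1)\le\mu$ and $\|Z_2\|_F\le\zeta$.

The matrices $X$ and $\mathcal P^\perp Z_1$ have orthogonal row spaces and orthogonal column spaces. Thus $\mathcal S_\mu(X+\mathcal P^\perp Z_1)=\mathcal S_\mu(X)$. Since $Z-\mathcal P^\perp Z_1=\mathcal PZ+\mathcal P^\perp Z_2$, nonexpansiveness gives

$$\|\mathcal S_\mu(X+Z)-\mathcal S_\mu(X)\|_F\le\|\mathcal PZ\|_F+\zeta .$$

Also $\|\mathcal S_\mu(X)-\mathcal S_\lambda(X)\|_F\le\sqrt L(\mu-\lambda)\le\zeta$. Weyl's inequality $s_{L+l}(X+Z)\le s_l(Z)$ gives

$$\|\mathcal S_{\lambda,L}(X+Z)-\mathcal S_\mu(X+Z)\|_F^2\le L(\mu-\lambda)^2+\|Z_2\|_F^2\le2\zeta^2 .$$

Combining the three estimates,

$$\|\mathcal S_{\lambda,L}(X+Z)-\mathcal S_\lambda(X)\|_F\le\|\mathcal PZ\|_F+4\zeta_\lambda(Z).$$

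Apply this at $\lambda$ and at $2\lambda$, noting that $\zeta_{2\lambda}\le\zeta_\lambda$. Because $\mathcal T_\lambda=2\mathcal S_{\lambda,L}-\mathcal S_{2\lambda,L}$ and $\|2\mathcal S_\lambda(X)-\mathcal S_{2\lambda}(X)-X\|_F=B_\lambda(X)$, we obtain (7).

For (8), let $E=Z-Z'$. The matrix $\mathcal PE$ has rank at most $2L$, and $\|\mathcal PE\|_F^2=\langle\mathcal PE,E\rangle$. Hence $\|\mathcal PE\|_F\le\|E\|_{(2L)}$. Mirsky's inequality [20] states that $\|\operatorname{diag}(s_l(Z)-s_l(Z'))\|\le\|E\|$ in every unitarily invariant norm. For the norm $\|\cdot\|_{(L)}$, it yields $|\zeta_\lambda(Z)-\zeta_\lambda(Z')|\le\|E\|_{(L)}$. □

To bound the noise, we compare its Hankel matrix with a smoothed periodogram. Vectors indexed by the rows or columns of $\mathcal H_b$ are extended by zero to $\Gamma$.

***Lemma 5:*** *For each block there is a function $\kappa:\Gamma\to[0,1]$, with $\sum_\omega\kappa(\omega)\le Dn/|S_b|$, such that for all $z$ and $u$,*

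$$\|(\mathcal H_bz)^Hu\|_2^2\le\frac n{p_b}\sum_\omega|\hat z(\omega)|^2|\hat u(\omega)|^2\le(1+4\epsilon)\sum_{\omega'}g(\omega')|\hat u(\omega')|^2,\tag{9}$$

*where $g(\omega')=\sum_\omega\kappa(\omega-\omega')|\hat z(\omega)|^2$. The middle expression, with $v$ in place of $u$, also bounds $\|(\mathcal H_bz)\bar v\|_2^2$.*

*Proof:* Extend the sum defining either squared norm to all shifts in $\Gamma$ and use Parseval's identity. This gives the first inequality and the last assertion.

For the second inequality, consider one coordinate with window length $p$. Let $h=\lceil\epsilon p\rceil$, so that $p+h-1\le\min\{(1+\epsilon)p,N\}$. On $\mathbb Z_N$, the function

$$h^{-1}\,1_{\{0,\dots,p+h-2\}}*1_{\{1-h,\dots,0\}}$$

takes values in $[0,1]$, equals one on $\{0,\dots,p-1\}$, and has sum $p+h-1$. By Cauchy–Schwarz, its unitary Fourier transform has $\ell_1$ norm at most $\sqrt{N(p+h-1)/h}\le\sqrt{2N/\epsilon}$. The product $\psi$ of the two coordinate functions therefore equals one on $\Pi_b$ and satisfies

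$$\|\hat\psi\|_2^2\le(1+\epsilon)^2p_b,\qquad\|\hat\psi\|_1\le2\sqrt n/\epsilon .$$

Set $\vartheta=\epsilon^2p_b/(2\sqrt n)$ and $\kappa=\min\{1,|\hat\psi|/\vartheta\}$. Then $\sum\kappa\le4n/(\epsilon^3p_b)\le Dn/|S_b|$, and

$$\sum_{\kappa>0}|\hat\psi|^2/\kappa\le\|\hat\psi\|_2^2+\vartheta\|\hat\psi\|_1\le(1+4\epsilon)p_b .$$

Since $u=\psi u$, we have $\hat u=n^{-1/2}\hat\psi*\hat u$. Cauchy–Schwarz with weights $\kappa$ now gives

$$|\hat u(\omega)|^2\le(1+4\epsilon)\frac{p_b}n\sum_{\omega'}\kappa(\omega-\omega')|\hat u(\omega')|^2 .$$

Substitution in the middle expression of (9) completes the proof. □

From now on, $\rho_b$ denotes $\rho$ for $X=X_b$ and $\lambda=\lambda_b$.

***Lemma 6:*** *The matrix $Z_b=\mathcal H_b\Phi_b^*\Xi_b$ satisfies $\mathbb E\rho_b(Z_b)\le C\epsilon^{-3}\sqrt{\nu_bL}$.*

*Proof:* Put $z=\Phi_b^*\Xi_b$ and $\gamma=(1+\epsilon)\nu_b$. For $x$ supported on $S_b$, Lemma 3 gives

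$$\mathbb E|\langle x,z\rangle|^2=\nu_b\|\Phi_bx\|_F^2\le\gamma[x]_{S_b}^2.\tag{10}$$

Taking $x=1_{S_b}f_\omega$ shows that $\mathbb E|\hat z(\omega)|^2\le\gamma|S_b|/n$. Apply the first bound of Lemma 5 to the columns of $U$ and $\bar V$. This yields

$$\mathbb E\|\mathcal PZ_b\|_F^2\le\mathbb E\|Z_b^HU\|_F^2+\mathbb E\|Z_bV\|_F^2\le2Lr\gamma.\tag{11}$$

Now fix $\omega'$. The variable $g(\omega')$ is the squared norm of the circular Gaussian vector $\big(\sqrt{\kappa(\omega-\omega')}\,\hat z(\omega)\big)_\omega$. Its covariance eigenvalues $\gamma_i$ have sum at most $\gamma D$. For a unit vector $c$, the function

$$x=1_{S_b}\sum_\omega c_\omega\sqrt{\kappa(\omega-\omega')}\,f_\omega$$

has norm at most one, and its coefficients have $\ell_1$ norm at most $\sqrt{Dn/|S_b|}$. Since $D\le k$, we get $[x]_{S_b}\le1$. By (10), every $\gamma_i$ is at most $\gamma$.

Convexity gives $-\log(1-(1-\epsilon)y)\le y\log(1/\epsilon)$ for $0\le y\le1$. Therefore

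$$\mathbb Ee^{(1-\epsilon)g(\omega')/\gamma}=\prod_i\big(1-(1-\epsilon)\gamma_i/\gamma\big)^{-1}\le\epsilon^{-D}\le e^{16\epsilon^{-10}}.$$

With $\tau=\gamma\Lambda/(1-\epsilon)$, the inequality $y_+\le e^y$ then gives

$$\mathbb E(g(\omega')-\tau)_+\le\frac\gamma{1-\epsilon}\,\frac Ln.\tag{12}$$

Our threshold satisfies $\lambda_b^2\ge(1+4\epsilon)\tau$. Applying (9) to the left singular vectors $u_l$ of $Z_b$, we obtain

$$(s_l(Z_b)^2-\lambda_b^2)_+\le(1+4\epsilon)\sum_{\omega'}(g(\omega')-\tau)_+|\hat u_l(\omega')|^2 .$$

Sum over $l$, using Bessel's inequality $\sum_l|\hat u_l(\omega')|^2\le1$ and $(s-\lambda)_+^2\le(s^2-\lambda^2)_+$. By (12), $\mathbb E\zeta_{\lambda_b}(Z_b)^2\le2\nu_bL$. Together with (11), this proves the lemma. □

These lemmas yield the main upper bound.

***Theorem 1:*** *Suppose that the training in (2) is $\epsilon$-admissible. Let $H\in\mathcal C_L$ be arbitrary, and put $B(H)=\sum_bB_{\lambda_b}(X_b)$. For every $y>0$, with probability at least $1-e^{-y}$, the output of Algorithm 1 satisfies*

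$$\|\widetilde H-H\|_F\le(1+4\epsilon)B(H)+C\sqrt\nu\,\big(\epsilon^{-3}\sqrt L+\sqrt y\big).\tag{13}$$

*Moreover, $B(H)\le(1+C\epsilon)\sqrt{\nu L\Lambda}$, and*

$$\sup_{H\in\mathcal C_L}\mathbb E\|\widetilde H-H\|_F^2\le(1+C\epsilon)\,\nu L\Big(\log\frac{N_TN_R}L+16\epsilon^{-10}\Big).\tag{14}$$

*Proof:* Let $d_b^t=\|X_b^t-X_b\|_F$ and $d_t=\sum_bd_b^t$. By Lemma 1,

$$E^t:=H^t-H=\sum_{b'}1_{K_{b'}}\mathcal H_{b'}^*(X_{b'}^t-X_{b'}),\qquad\|E^t\|_F\le d_t.\tag{15}$$

The matrix thresholded in step 2 equals $X_b+Z_b+Q_b^t$, where $Q_b^t=\mathcal H_b(E^t-\Phi_b^*\Phi_bE^t)$.

Take $G$ with rank at most $2L$ and $\|G\|_F\le1$, and let $x=\mathcal H_b^*G$. Then

$$\langle G,Q_b^t\rangle=\langle x,1_{S_b}E^t\rangle-\langle\Phi_bx,\Phi_b1_{S_b}E^t\rangle .$$

Each $X_{b'}^t-X_{b'}$ has rank at most $2L$. Substituting (15) and applying both parts of Lemma 3 to each term gives

$$\|Q_b^t\|_{(2L)}\le2\delta\sum_{b':\,K_{b'}\cap S_b\ne\emptyset}d_{b'}^t .$$

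By Lemma 1(i), the sum of these norms over $b$ is at most $32\delta d_t$. Put

$$\Theta=\sum_b\rho_b(Z_b),\qquad\Delta=B(H)+\Theta .$$

Since $15\cdot32\,\delta=\epsilon$, Lemma 4 gives the deterministic recursion

$$d_{t+1}\le\Delta+\epsilon d_t.\tag{16}$$

In particular, $d_0\le s_*+d_1\le s_*+\Delta+\epsilon d_0$, so $d_0\le2(s_*+\Delta)$. Iterating (16) and using the definition of $t_*$,

$$\|\widetilde H-H\|_F\le\frac\Delta{1-\epsilon}+2\epsilon^{t_*}(s_*+\Delta)\le(1+4\epsilon)\Delta+\sqrt\nu.\tag{17}$$

It remains to bound $\Theta$. Lemma 6 and (4) give $\mathbb E\Theta\le C\epsilon^{-3}\sqrt{\nu L}$. By Lemma 3 and duality, $\|\mathcal H_b\Phi_b^*w\|_{(2L)}\le\sqrt{1+2\delta}\,\|w\|_F$ for all $w$. Hence (8) and (4) show that $\Theta$ is a $C\sqrt\nu$-Lipschitz function of $(\Xi_b/\sqrt{\nu_b})_b$.

A $K$-Lipschitz function of independent $\mathcal{CN}(0,1)$ variables exceeds its mean by $K\sqrt y$ with probability at most $e^{-y}$ [21, Th. 5.6]. With (17), this proves (13).

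Finally, $B(H)\le\sqrt L\sum_b\lambda_b\le(1+C\epsilon)\sqrt{\nu L\Lambda}$ by (4). Integrating the tail in (13) gives

$$\big(\mathbb E\|\widetilde H-H\|_F^2\big)^{1/2}\le(1+4\epsilon)B(H)+C\epsilon^{-3}\sqrt{\nu L}.\tag{18}$$

Since $\epsilon^{-3}\le\epsilon\sqrt\Lambda$, inequality (14) follows. □

***Corollary 1:*** *Fix $H\in\mathcal C_L$ and an $\epsilon$-admissible training. For all sufficiently large $P/\sigma^2$, the mean SSE is at most $C\epsilon^{-6}\nu L$.*

*Proof:* The thresholds tend to zero. Eventually every nonzero singular value of every $X_b$ is at least $2\lambda_b$, so $B(H)=0$ in (18). □

Thus there is no error floor. For fixed $\epsilon$, the high-SNR error has order $\nu L$. This is the error, under unitary training, of the oracle estimator that knows the angles.

## V. Pilot Beam Design

Conditions (T1) and (T2) concern each array separately. Fix an array with $N$ antennas and $M$ beams, and put

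$$\ell=\log(e+N/L),\qquad m_0=\lceil C_0\epsilon^{-2}k\ell\rceil,$$

where $C_0$ is sufficiently large. Give each edge subarray

$$m_S=\max\big\{\lceil M(|S|/N)^{1/3}\rceil,\ \min\{|S|,m_0\}\big\}\tag{19}$$

beams, and give the remaining beams to the central subarray. The exponent $1/3$ makes both the beam cost and the error of the edges geometrically summable.

***Lemma 7:*** *Let $C_1$ be sufficiently large, and suppose that*

$$M\ge C_1\epsilon^{-12}L\log^2(e+N/L)\qquad\text{or}\qquad M\ge(1+22\epsilon)N.\tag{20}$$

*Then the edges receive at most $11\epsilon M$ beams, every subarray has $m_S\ge\min\{|S|,m_0\}$, and (T1) holds.*

*Proof:* If there are edge segments, then $2^J\le\epsilon^3N$. Consequently,

$$\sum_{\text{edge }S}(|S|/N)^{1/3}\le2\sum_{j<J}(2^{j+1}/N)^{1/3}\le10\epsilon.\tag{21}$$

The sum of $\min\{|S|,m_0\}$ over the edges is at most $4\epsilon^3N$. It is also at most $Cm_0\ell$, because the levels with $2^{j+1}\le m_0$ contribute at most $4m_0$ and there are at most $C\ell$ other levels. As $m_0\le C\epsilon^{-11}L\ell$, either alternative in (20) bounds this sum by $\epsilon M$.

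From (19), $m_S\le M(|S|/N)^{1/3}+\min\{|S|,m_0\}$. The edges therefore use at most $11\epsilon M$ beams. The central subarray keeps at least $(1-11\epsilon)M$, which is at least $m_0$ under the first alternative and at least $N$ under the second. Finally, (19) and (21) give

$$\sum_S\sqrt{|S|/m_S}\le\big((1-11\epsilon)^{-1/2}+10\epsilon\big)\sqrt{N/M}\le(1+21\epsilon)\sqrt{N/M}.\qquad\square$$

We now choose the beams. If $m_S\ge|S|$, let $A_S$ consist of $|S|$ columns of the unitary Fourier matrix of size $m_S$. Otherwise, let its entries be independent random signs divided by $\sqrt{m_S}$. In both cases the rows have norm $\sqrt{|S|/m_S}$, so they define unit-norm beams.

***Theorem 2:*** *(i) Under (20), these $M$ beams satisfy (T1) and (T2) with probability at least $1-2e^{-k\ell}$. (ii) Any $N$ orthonormal beams can be completed, by at most $20\epsilon N$ deterministic edge beams, to a set satisfying (T1) and (T2).*

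*Proof:* For (i), Lemma 7 gives (T1). The Fourier matrices are isometries, so only the random matrices need checking, and these have $m_S\ge m_0$.

We use the following consequence of [22, Th. 4.6.1]. Let $0<\eta<1$ and $m\ge C\eta^{-2}(d+y)$. Then a normalized random sign matrix with $m$ rows preserves squared norms on a fixed $d$-dimensional real subspace within a factor $1\pm\eta$, except with probability at most $2e^{-y}$.

The real and imaginary parts of a subspace in (T2) span a real space of dimension at most $8k$. It suffices to check sets $\Omega$ of size $\min\{2k,N\}$. Since $\log N\le L\ell$, the number of triples $(S,K,\Omega)$ is at most $N^2e^{4k\ell}\le e^{6k\ell}$. A union bound with $\eta=\delta/3$ and $y=7k\ell$ proves (i).

For (ii), assign the given beams to the central subarray. Give each edge subarray $m_S=\lceil N(|S|/N)^{1/3}\rceil\ge|S|$ Fourier beams. All $A_S$ are then isometries. Rounding up at most doubles each count, so (21) gives $M\le(1+20\epsilon)N$. Hence

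$$\sum_S\sqrt{|S|/m_S}\le1+10\epsilon\le(1+10\epsilon)^2\sqrt{N/M}\le(1+21\epsilon)\sqrt{N/M}.\qquad\square$$

A successful draw serves all channels. We can now identify the minimax risk.

***Corollary 2:*** *Suppose that $N_TN_R/L\to\infty$. At each array, suppose that either $M/(L\log^2(e+N/L))\to\infty$ or $\liminf M/N>1$. Then*

$$\mathcal R^\star=(1+o(1))\,\frac{\sigma^2}P\,\frac{N_TN_R}{M_TM_R}\,L\log\frac{N_TN_R}L.\tag{22}$$

*Algorithm 1 attains this risk with admissible beams from Theorem 2(i) and with $\epsilon\to0$ sufficiently slowly.*

*Proof:* For each fixed $\epsilon$, condition (20) eventually holds at both arrays. By Theorems 1 and 2, the upper limit of $\mathcal R^\star/(\nu L\log(n/L))$ is at most $1+C\epsilon$. By Lemma 2, the lower limit is at least $(1-\epsilon)/(1+\epsilon)$. Let $\epsilon\to0$. □

We close the section with some remarks on the design.

1) The full-training budget of [1], $M_T=N_T$ and $M_R=N_R$, is covered whenever $L=o(\min\{N_T,N_R\})$. The mean SSE is then at most $(1+o(1))(\sigma^2/P)L\log(n/L)$ for every channel. In comparison, (1) has $G^2\ge n$ and the additional term $(L+1)E_{\rm UB}$. By Theorem 2(ii), the same mean SSE bound holds for every $L=o(n)$ if the unitary beams of [1] are kept and a vanishing fraction of edge beams is added.

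2) In Theorem 2(i), each central beam has constant modulus and needs one RF chain. An edge beam needs two. It is proportional to the sum of two unit-modulus vectors that agree on $S$ and have opposite signs elsewhere. These beams use phase shifters and baseband combining, but not the fixed unitary RF matrix of [1].

3) With unitary training and no edge beams, one can still threshold the central block once. Lemmas 4 and 6 then give the bound (14) for the error on that block, which contains at least a fraction $(1-2\epsilon^3)^2$ of the entries. Our proof for the whole matrix does require the edge beams.

4) When $2L\le\min\{N_T,N_R\}$, Lemma 2 shows that finite worst-case risk requires $2L$ beams at each array. For fixed $\epsilon$, the first condition in (20) is therefore optimal up to a factor of order $\log^2(e+N/L)$.

## VI. Conclusion

We derived an SSE bound for open-loop hybrid MIMO channel estimation that holds for all path angles and gains and has no quantization floor. It is achieved by thresholding Hankel matrices of subarrays, with a small share of the pilots assigned to the array edges. For white Gaussian noise with known $L$ and $\sigma^2$, and under the growth conditions of Corollary 2, its leading constant is optimal over all estimators and all beams in (2).

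The powers of $1/\epsilon$ are large and have not been optimized, so the result is asymptotic, and we make no numerical claim for small arrays. Questions not settled here include adaptation to unknown $L$, removal of one logarithm from the beam count, and efficient attainment of the exact constant on the whole matrix under strictly unitary training.

## References

[1] J. Lee, G.-T. Gil, and Y. H. Lee, "Channel estimation via orthogonal matching pursuit for hybrid MIMO systems in millimeter wave communications," *IEEE Trans. Commun.*, vol. 64, no. 6, 2016.

[2] Y. Han, Z. Huang, Y. Wang, and R. Zhang, "Performance analysis of OMP in super-resolution," arXiv:2208.09111.

[3] M. Makurin, Yu. Malykhin, K. Ryutin, and V. Temlyakov, "Some theoretical and practical results on noisy signals recovery," arXiv:2609.11765.

[4] Y. Tsai, L. Zheng, and X. Wang, "Millimeter-wave beamformed full-dimensional MIMO channel estimation based on atomic norm minimization," arXiv:1709.03843.

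[5] G. Tang, B. N. Bhaskar, and B. Recht, "Near minimax line spectral estimation," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, 2015.

[6] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[7] J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, "Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction," *Appl. Comput. Harmon. Anal.*, vol. 41, 2016.

[8] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032.

[9] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum entropy and the nearly black object," *J. Roy. Statist. Soc. B*, vol. 54, 1992.

[10] W. Su and E. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, vol. 44, 2016.

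[11] E. J. Candès and M. A. Davenport, "How well can we estimate a sparse vector?" *Appl. Comput. Harmon. Anal.*, vol. 34, 2013.

[12] Y. Shabara, C. E. Koksal, and E. Ekici, "How long to estimate sparse MIMO channels," arXiv:2101.07287.

[13] Y. Hua, "Estimating two-dimensional frequencies by matrix enhancement and matrix pencil," *IEEE Trans. Signal Process.*, vol. 40, no. 9, 1992.

[14] J. A. Cadzow, "Signal enhancement: A composite property mapping algorithm," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 36, no. 1, 1988.

[15] J.-F. Cai, T. Wang, and K. Wei, "Fast and provable algorithms for spectrally sparse signal reconstruction via low-rank Hankel matrix completion," arXiv:1606.01567.

[16] H.-Y. Gao and A. G. Bruce, "WaveShrink with firm shrinkage," *Statist. Sinica*, vol. 7, 1997.

[17] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, 2016.

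[18] A. Onatski, "Precise asymptotics for the norm of large random rectangular Toeplitz matrices," arXiv:2509.04349.

[19] J.-F. Cai, E. J. Candès, and Z. Shen, "A singular value thresholding algorithm for matrix completion," *SIAM J. Optim.*, vol. 20, 2010.

[20] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, 1960.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
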